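# Sharp Thresholds for Identifying Latent Group Structures in Panel Data under Arbitrary Cross-Sectional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far apart group-specific slopes must be for all $N$ units of a linear panel to be classified correctly, when the number of groups $K$ and their sizes are unknown. Suppose each unit-level estimate errs by more than a known amount $q(\nu)$ with probability at most $\nu$. A majority rule applied to pairwise differences recovers the groups with probability at least $1-3\tau$ once the smallest gap $J$ exceeds $2q(\tau/N)+2q(\tau/K)$, for any $\tau\in(0,1]$. Cross-sectional dependence and group sizes are unrestricted. For scalar slopes, any symmetric unimodal error law with quantiles $q$, and $2\le K\le N/2$, every procedure has worst-case error probability at least $\tau/65$ at that gap. With $T$ periods, $o(\log N)$ orthonormal regressors and errors that are Gaussian unit by unit, the sharp threshold for $TJ^2/\sigma^2$ is $8(\sqrt{\log N}+\sqrt{\log K})^2$. It falls to $8\log\max(N,K^2)$ when the units are independent. Both thresholds are attained in polynomial time, and above them the slope estimators equal their oracle versions with probability approaching one.

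**Key Words:** classification, cross-sectional dependence, exact recovery, minimax risk, oracle property, pairwise fusion, small groups.

**JEL Classification:** C33, C36, C38.

## 1 Introduction

Latent group models let panel units share slope coefficients without requiring the researcher to know which units belong together. The usual justification for inference in these models is classification consistency: if every unit is assigned correctly, the estimator behaves as though the groups were known. How much information this takes depends on the gaps between groups, on their number and sizes, and on the dependence across units. The last two features matter in practice, since countries and firms face common shocks and often form very unequal groups.

Available methods include K-means (Bonhomme and Manresa (2015)), the classifier-Lasso (Su et al. (2016)), segmentation (Wang et al. (2018), Wang and Su (2021)), and thresholding of pairwise distances (Vogt and Linton (2017), Mugnier (2025)). Their guarantees are sufficient conditions. For K-means with a group of bounded size, the condition of Nishi (2025) requires $T$ to grow faster than $N$.

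Our starting point is the pairwise adaptive group fused Lasso (PAGFL) of Mehrabani (2023), whose December 2022 version we follow. Its theory allows an unknown, diverging number of groups $K_0$ and groups of fixed size, and it does not impose independence across units. Theorem 3.2 and Corollary 3.3 of that paper state classification consistency, from which its oracle results follow. Let $J_{\min}$ be the smallest gap, $N_{\min}$ the smallest group size, and $\kappa$ the exponent of the adaptive weights. Assumption A.2 there implies

$$(TJ_{\min}^2)^{\kappa/2}\,N_{\min}/N\to\infty. \tag{1.1}$$

With the usual $\kappa=2$ and one group of fixed size, this requires $TJ_{\min}^2\gg N$. With two equal groups it requires only $TJ_{\min}^2\to\infty$, which we show is not enough.

Sharp constants are known for mixtures of independent Gaussian vectors with variance $v$ per coordinate. In low dimension the threshold is $J_{\min}^2=8v\log N$. Ndaoud (2022) proves this for two symmetric components. Chen and Yang (2021) prove it for equal groups with $K_0\lesssim\log N/\log\log N$, and leave sharpness for unequal sizes open. The preprint arXiv:2612.33677 (2026) allows pair-specific separations and, for equal sizes, $K_0\le c\log N$. Even et al. (2024) treat many balanced groups, up to unspecified constants. All of these results use independence.

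This paper improves the classification theorem in three respects.

First, we propose a majority fusion (MF) estimator and bound its error in finite samples, using only marginal tail bounds for the unit-level estimates. For scalar slopes, symmetric unimodal errors and between $2$ and $N/2$ groups, the bound equals the minimax error probability up to a universal factor (Theorems 3.2 and 3.4).

Second, under Gaussian-type tails MF is consistent when $J_{\min}^2$ exceeds $8v(\sqrt{\log N}+\sqrt{\log K_0})^2$ by any fixed factor above one, where $v$ is of order $1/T$. The constant is sharp (Corollaries 3.3 and 3.5). Thus the classical threshold $8v\log N$ is attained for all $K_0=N^{o(1)}$ without independence, balance or knowledge of $K_0$. With groups of fixed size, the polynomial requirement (1.1) becomes logarithmic.

Third, for independent units and $o(\log N)$ regressors, a two-step fusion (TSF) estimator attains the lower threshold $8v\log\max(N,K_0^2)$, which is also sharp (Section 4). Together the two thresholds give the exact cost of dependence. We also show that the PAGFL with fixed $\kappa$ attains neither.

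Several ingredients have precedents. Arguments with well-placed points in a threshold graph appear in Balcan et al. (2013). The idea that dependence can make a union bound tight is due to Lai and Robbins (1976). The exponential condition in Proposition 3.1 is that of de la Peña et al. (2004), and the certificate in Corollary 3.6 is standard in convex clustering (Sun et al. (2021)).

The results have limits. The estimators need a tail bound or a consistent estimate of the noise scale. The sharp constants are for $o(\log N)$ regressors, whereas the mixture papers above also cover high dimensions. The least favorable dependent errors are Gaussian for each unit but not jointly Gaussian.

Section 2 introduces the model and the estimators. Sections 3 and 4 treat dependent and independent units. Section 5 discusses computation and Section 6 concludes. Proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\mu_{\min}$ for the smallest eigenvalue, $|S|$ for the size of a set, $\iota$ for a vector of ones, and $a_+=\max(a,0)$. Limits are taken as $N\to\infty$. The number of periods, the dimension and the group structure may depend on $N$.

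## 2 Model and Estimation

### 2.1 The Model

Consider

$$y_{it}=\beta_i^{0\prime}x_{it}+\eta_i+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T, \tag{2.1}$$

where $x_{it}\in\mathbb R^p$ and $\eta_i$ is a fixed effect. The slopes take $K_0$ distinct values $\alpha_1^0,\dots,\alpha_{K_0}^0$. These define a partition $\mathcal G^0=\{G_1^0,\dots,G_{K_0}^0\}$ with sizes $N_k\ge1$. Let $J_{\min}=\min_{k\ne l}\|\alpha_k^0-\alpha_l^0\|$, with $J_{\min}=\infty$ if $K_0=1$.

Let $b_i$ be a preliminary estimate of $\beta_i^0$, for example by least squares or instrumental variables, and put $e_i=b_i-\beta_i^0$.

### 2.2 Majority Fusion (MF) Estimation

For $h\ge0$, define $\mathcal N_i(h)=\{j:\|b_j-b_i\|\le h\}$. Unit $i$ *supports* a set $S$ if $\mathcal N_i(h)=S$. We call $S$ a *majority set at level $h$* if it has more than $|S|/2$ supporters.

Take thresholds $h_1\le\dots\le h_N$, which may depend on the data. Find the first $k$ for which the majority sets at level $h_k$ form a partition of the units into at most $k$ blocks. This partition is the MF estimator $\widehat{\mathcal G}$. If there is no such $k$, return $N$ singletons.

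### 2.3 Two-Step Fusion (TSF) Estimation

This estimator is designed for independent units. Fix $\delta\in(0,1/8]$, let $L=\lceil3/\delta^2\rceil$ and $c_n=\sqrt{n/(n-1)}$, and let $\hat v$ estimate the noise scale defined in Section 3.1.

**Step 1 (large groups).** Set $s^2=2(1+2\delta)\hat v\log N$ and $U=\{1,\dots,N\}$. Find the $i\in U$ with the most estimates $b_j$, $j\in U$, within $2\delta s$ of $b_i$, counting $b_i$ itself. If this count is below $L$, stop. Otherwise declare $\{j\in U:\|b_j-b_i\|\le(1+3\delta)s\}$ a group, remove it from $U$, and repeat while $U$ is nonempty. Let $K_1$ be the number of groups declared.

**Step 2 (small groups).** Set $r^2=2(1+2\delta)\hat v\log\max\{\sqrt N,K_1+|U|\}$ and measure all vectors in units of $r$. The lattice $(2\delta/\sqrt p)\mathbb Z^p$ has a point within $\delta$ of every vector. For lattice points $a,a'$ and $l\in U$, define

$$B(a)=\{l\in U:\|b_l-a\|\le1+\delta\},\qquad d_l=\min\{\|b_l-a\|,\|b_l-a'\|\},$$

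$$m_l=\min\{d_l-\delta,\;2+\delta-d_l\}_+ .$$

The misfit $m_l$ is small when $b_l$ is close to one of the two centers or far from both. We call $(a,a')$ a *split* if:

1. $B(a)$ and $B(a')$ are nonempty and $n=|B(a)|+|B(a')|\le4L$;
2. $\|a-a'\|\ge2c_n+2\delta$;
3. $\sum_{l\in S}m_l^2<1$ for every $S\subset U$ with $|S|\le4L$.

Link distinct $i,j\in U$ if $\|b_i-b_j\|\le2$ and no split has $i\in B(a)$ and $j\in B(a')$. The TSF estimator $\widetilde{\mathcal G}$ consists of the groups from Step 1 and the connected components of these links.

### 2.4 Penalized and Post-Selection Estimation

Given either partition, the post-selection estimators are pooled least squares or GMM within each block. For a penalized version, let $\ell_i(\beta)=T^{-1}\sum_t(\tilde y_{it}-\beta'\tilde x_{it})^2$, where tildes denote deviations from time means, and minimize

$$\sum_{i=1}^N\ell_i(\beta_i)+\frac\lambda N\sum_{i<j}w_{ij}\|\beta_i-\beta_j\|. \tag{2.2}$$

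The PAGFL uses $w_{ij}=\|b_i-b_j\|^{-\kappa}$. We set $w_{ij}=1$ if $i$ and $j$ share a block, and $w_{ij}=0$ otherwise.

## 3 Properties of the MF Estimator

### 3.1 Assumptions

The finite-sample results allow any tails. For sharp constants we use the following condition.

**Assumption A.1** *There are constants $v=v_N>0$ and $\rho_N\to0$, and events $\Omega_i$ with $P(\cap_i\Omega_i)\to1$, such that:*

*(i) $P(\{\|e_i\|^2>2vx\log N\}\cap\Omega_i)\le N^{-x+\rho_N}$ for all $i$ and all $x\in[0,2]$;*

*(ii) an estimate $\hat v$ satisfies $\hat v/v\xrightarrow{p}1$.*

Part (i) concerns one unit at a time. The scale $v$ is only an upper bound, so units may be heteroskedastic.

To verify part (i), stack the data of unit $i$ as $y_i$, $X_i$ and $u_i$. Let $Z_i$ be a $T\times d$ matrix of instruments with $d\ge p$, let $W_i=[\iota,Z_i]$, and let $P_i$ project on the demeaned columns of $Z_i$. Take $b_i=(X_i'P_iX_i)^{-1}X_i'P_iy_i$. The choice $Z_i=X_i$ gives the within estimator.

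**Proposition 3.1** *Let $d=o(\log N)$ and fix $C\ge1$ and $\underline c>0$. Let $\Omega_i$ be the event that the eigenvalues of $W_i'W_i/T$ lie in $[1/C,C]$ and $\mu_{\min}(X_i'P_iX_i/T)\ge\underline c$. Suppose $P(\cap_i\Omega_i)\to1$ and, for all $i$ and $\phi$,*

$$\mathbb E\exp\{\phi'W_i'u_i-\sigma^2\|W_i\phi\|^2/2\}\le1. \tag{3.1}$$

*Then Assumption A.1(i) holds with $v=\sigma^2/(\underline cT)$.*

Condition (3.1) holds if, given $Z_i$, the vector $u_i$ is centered Gaussian with covariance at most $\sigma^2I_T$. This permits serial correlation. By iterated expectations, it also holds if the instruments are predetermined and $\mathbb E(e^{au_{it}}\mid\text{past})\le e^{a^2\sigma^2/2}$ for all real $a$. This permits lagged dependent variables and endogenous regressors. Neither case restricts dependence across units.

### 3.2 Classification Consistency

The following theorem holds at every sample size and in every dimension.

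**Theorem 3.2** *(i) Let $s,r\ge0$, let $\Omega$ be an event, and put $\pi(x)=\max_iP(\{\|e_i\|>x\}\cap\Omega)$. If $s+r\le h_{K_0}<J_{\min}-s-r$ on $\Omega$, then*

$$P(\widehat{\mathcal G}\ne\mathcal G^0)\le N\pi(s)+2K_0\pi(r)+P(\Omega^c).$$

*(ii) Suppose $q$ is nonincreasing and $P(\|e_i\|>q(\nu))\le\nu$ for all $i$ and $\nu\in(0,1]$. For $\tau\in(0,1]$, take $h_k=q(\tau/N)+q(\tau/k)$. If*

$$J_{\min}>2q(\tau/N)+2q(\tau/K_0), \tag{3.2}$$

*then $P(\widehat{\mathcal G}\ne\mathcal G^0)\le3\tau$.*

The first term in (3.2) bounds the error of the worst unit. The second bounds the median error in the worst group. Simple thresholding, combined with a union bound, requires $4q(\tau/N)$ instead. The thresholds in part (ii) use neither $K_0$ nor $J_{\min}$.

**Corollary 3.3** *Suppose Assumption A.1 holds and, for a fixed $\epsilon>0$,*

$$J_{\min}^2\ge8(1+\epsilon)\,v\,\big(\sqrt{\log N}+\sqrt{\log K_0}\big)^2 .$$

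*Fix $\delta\in(0,1)$ with $(1+\delta)^2(1+2\sqrt\delta)^2<1+\epsilon$, and take*

$$h_k=(1+\delta)\sqrt{2\hat v}\,\big(\sqrt{(1+\delta)\log N}+\sqrt{\log k+\delta\log N}\big).$$

*Then $P(\widehat{\mathcal G}=\mathcal G^0)\to1$.*

### 3.3 Optimality

Lower bounds are stated for a *benchmark design*. In it, $X_i$ is nonrandom, $X_i'\iota=0$, $X_i'X_i=TI_p$, $\eta_i=0$, and

$$u_i=X_ie_i+(I_T-X_iX_i'/T)\varepsilon_i,$$

where the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2I_T)$ and independent of $(e_1,\dots,e_N)$. Least squares gives $b_i=\beta_i^0+e_i$. The residuals are independent of the $b_i$ and carry no information about the slopes.

In the *Gaussian benchmark*, each $e_i$ is $N(0,vI_p)$ with $v=\sigma^2/T$ known, and $p=o(\log N)$. Each unit then follows a classical regression with i.i.d. $N(0,\sigma^2)$ errors, and Assumption A.1 holds by Proposition 3.1.

The *minimax error* of a class of models is the infimum, over all estimators of the partition, of the largest probability in the class of not returning $\mathcal G^0$.

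**Theorem 3.4** *Consider the benchmark design with $p=1$ and $2\le K\le N/2$. Let $f$ be a symmetric density that is nonincreasing on $[0,\infty)$. Define $q(\nu)\ge0$ by $\int_{|x|>q(\nu)}f=\nu$, and put*

$$\Psi(\tau)=2q(\tau/N)+2q(\tau/K).$$

*Let $R(J)$ be the minimax error over all slopes with $K_0\le K$ and $J_{\min}\ge J$, and all joint laws of the $e_i$ with marginal density $f$. Then:*

*(i) $R(\Psi(\tau))\ge1-e^{-\tau/64}$ for $0<\tau\le K$;*

*(ii) $\tau/65\le R(\Psi(\tau))\le3\tau$ for $0<\tau\le1$.*

Theorem 3.4 shows that neither term in (3.2) can be improved. The lower bound remains true if the econometrician knows both the number of groups and the joint law of the errors. It also covers heavy tails. For instance, if $\sqrt Te_i$ has a Student distribution with $a$ degrees of freedom, then $R(J)\to0$ if and only if $\sqrt TJ/N^{1/a}\to\infty$.

**Corollary 3.5** *In the Gaussian benchmark with arbitrary dependence among the $e_i$, let $2\le K\le N$ and fix $\vartheta>0$. Consider all slopes with $K_0\le K$ and*

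$$J_{\min}^2\ge\vartheta v\big(\sqrt{\log N}+\sqrt{\log K}\big)^2 .$$

*The minimax error tends to $0$ if $\vartheta>8$ and to $1$ if $\vartheta<8$.*

### 3.4 Limiting Distribution of the Slope Estimators

Let $g_i$ be the gradient of $\ell_i$ at the post-selection least squares estimate for the block of unit $i$.

**Corollary 3.6** *On the event that the estimated partition equals $\mathcal G^0$, the estimated number of groups is $K_0$, and the post-selection least squares and GMM estimators equal their oracle versions. If each $\ell_i$ is strictly convex, then on the same event the minimizer of (2.2) with our weights equals the oracle least squares estimator for every $\lambda>2N\max_i\|g_i\|$.*

Under Corollary 3.3, or Theorem 4.1 below, these estimators therefore inherit any limiting distribution of the oracle, including its bias in dynamic panels. No upper bound on $\lambda$ is needed, so there is no counterpart to Assumption A.4 of Mehrabani (2023).

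## 4 Properties of the TSF Estimator

### 4.1 Assumptions

**Assumption B.1** *The pairs $(e_i,\mathbf 1_{\Omega_i})$ are independent across $i$, and $p=o(\log N)$.*

**Assumption B.2** *For a fixed $\epsilon>0$ and all $k\ne l$,*

$$\|\alpha_k^0-\alpha_l^0\|^2\ge8(1+\epsilon)\,v\,\max\Big\{\log N,\ \frac{N_k+N_l}{N_k+N_l-1}\log K_0\Big\}.$$

The second term in the maximum matters only when $K_0>\sqrt N$. It is largest for a pair of singletons.

### 4.2 Classification Consistency

**Theorem 4.1** *Suppose Assumptions A.1, B.1 and B.2 hold, and $\delta\in(0,1/8]$ is fixed with $(1+3\delta)^3<1+\epsilon$. Then $P(\widetilde{\mathcal G}=\mathcal G^0)\to1$.*

The theorem covers every partition, from a single group to $N$ singletons.

### 4.3 Optimality

The next theorem shows that neither term in Assumption B.2 can be reduced by a constant factor.

**Theorem 4.2** *In the Gaussian benchmark with independent units, let $2\le K\le N/2$ and fix $\epsilon\in(0,1)$. The minimax error tends to one over each of the following classes of slopes with exactly $K$ groups.*

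*(i) The class with $J_{\min}^2\ge8(1-\epsilon)v\log N$.*

*(ii) For fixed $n\ge2$ and $K\to\infty$, the class in which pairs of groups with $N_k+N_l=n$ have squared distance at least $8(1-\epsilon)v\frac n{n-1}\log K$, and all other pairs have distance at least $H_N$. The sequence $H_N$ is arbitrary.*

**Corollary 4.3** *In the Gaussian benchmark with independent units, let $2\le K\le N$ and fix $\vartheta>0$. Over all slopes with $K_0\le K$ and $J_{\min}^2\ge\vartheta v\log\max(N,K^2)$, the minimax error tends to $0$ if $\vartheta>8$ and to $1$ if $\vartheta<8$.*

Write $K=N^\gamma$. The critical value of $TJ_{\min}^2/(\sigma^2\log N)$ is $8(1+\sqrt\gamma)^2$ under arbitrary dependence and $8\max(1,2\gamma)$ under independence. To first order, dependence is costless exactly when $K=N^{o(1)}$.

**Remark 4.1** Take $K=2$ and $TJ_{\min}^2=\sigma^2\log N$. The models used to prove Theorem 4.2(i) have group sizes $N/2+O(1)$. With $\lambda_1=T^{-1/2}J_{\min}^\kappa$, they satisfy Assumptions A.1 and A.2 of Mehrabani (2023). Corollary 3.3(ii) of that paper therefore needs a further restriction linking $N$ to $TJ_{\min}^2$.

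### 4.4 Comparison with the PAGFL

With small groups, a polynomial requirement is a property of the PAGFL itself.

**Proposition 4.4** *Fix $\kappa>0$ and consider the Gaussian benchmark with independent units and $p=1$. Suppose $J^2/(v\log N)\to\infty$ and $J^2/v=o(N^{2/(\kappa+1)})$. There are slopes with three groups and $J_{\min}=J$ such that, with probability approaching one, no $\lambda\ge0$ makes the PAGFL return $\mathcal G^0$.*

Both MF and TSF are consistent in this example.

## 5 Computation

For MF, the pairwise distances take $O(pN^2)$ operations. At each level, the majority sets are found by radix sorting the rows of a binary matrix and counting repetitions, in $O(N^2)$ operations. On the event used in Theorem 3.2 the search stops at $k=K_0$, for a total of $O((p+K_0)N^2)$. The worst case is $O((p+N)N^2)$.

For TSF, Step 1 takes $O(pN^2)$ operations if the counts are updated after each removal. In Step 2 we need only consider $a$ within $1+\delta$ of some $b_i$, and $a'$ within $4+2\delta$ of $a$. The unit ball has volume at most $(2\pi e/p)^{p/2}$, so there are at most $C_\delta^pN$ such pairs, where $C_\delta$ depends only on $\delta$. Each is checked in $O(pN)$ operations for fixed $\delta$. The total is $N^{2+o(1)}$ when $p=o(\log N)$. The constant $C_\delta$ is large, so TSF is mainly of theoretical interest.

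## 6 Conclusion

Under arbitrary cross-sectional dependence, exact classification is governed by two quantiles of the unit-level error, one at level $1/N$ and one at level $1/K_0$. A majority rule attains this bound without knowing the number or the sizes of the groups. In the Gaussian benchmark, independence lowers the threshold only when the number of groups grows polynomially. For polynomially many groups and jointly Gaussian dependence, the threshold lies between the two found here, and we leave its value open.

## Appendix: Proofs

### Proof of Proposition 3.1

Drop the index $i$, and put $S=W'u$ and $V=W'W$. Since $P\iota=0$, the vector $PXe$ is the projection of $u$ on the column space of $PX$, which lies in that of $W$. Hence, on $\Omega_i$,

$$\underline cT\|e\|^2\le\|PXe\|^2\le S'V^{-1}S.$$

Fix $x\in(0,2]$. Put $y=x\log N$, $a=\sqrt{2y}/\sigma$ and $\zeta=d/\log N$, which is below one for large $N$. The ball of radius $a\sqrt{C/T}$ has a net of mesh $\zeta a/\sqrt{CT}$ with at most $(1+2C/\zeta)^{d+1}$ points.

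Suppose $\Omega_i$ holds and $\|e\|^2>2vy$. Then $(S'V^{-1}S)^{1/2}>\sigma^2a$. The vector $\phi^*=aV^{-1}S/(S'V^{-1}S)^{1/2}$ lies in the ball and has $\|W\phi^*\|=a$. Some net point $\phi$ satisfies $\|W(\phi-\phi^*)\|\le\zeta a$, and so

$$\phi'S-\sigma^2\|W\phi\|^2/2\ge2y(1-\zeta)-y(1+\zeta)^2\ge y(1-5\zeta).$$

By (3.1), Markov's inequality and a union bound, this has probability at most $(1+2C/\zeta)^{d+1}N^{-x(1-5\zeta)}$. The claim follows with $\rho_N=10\zeta+2\zeta\log(1+2C/\zeta)\to0$. ∎

### Proof of Theorem 3.2

(i) Call unit $i$ *accurate* if $\|e_i\|\le r$, and let $A_k$ be the set of accurate members of $G_k^0$. By Markov's inequality,

$$P\big(\{|G_k^0\setminus A_k|\ge N_k/2\}\cap\Omega\big)\le2\pi(r).$$

Outside an event of the stated probability, therefore, $\Omega$ holds, $\|e_i\|\le s$ for all $i$, and $|A_k|>N_k/2$ for all $k$. We work on this event. For $c\in A_k$,

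$$\|b_j-b_c\|\le s+r\le h_{K_0}\ \text{ if }j\in G_k^0,\qquad \|b_j-b_c\|\ge J_{\min}-s-r>h_{K_0}\ \text{ if }j\notin G_k^0. \tag{P.1}$$

Let $k<K_0$. Since $h_k\le h_{K_0}$, (P.1) shows that $\mathcal N_j(h_k)$ contains no accurate unit outside the group of $j$. Every group has an accurate member, so at least $K_0$ neighborhoods are needed to cover all units. The search does not stop at $k$.

Now consider level $h_{K_0}$. By (P.1), every $c\in A_k$ supports $G_k^0$. Hence each true group is a majority set.

Conversely, let $S$ be a majority set with set of supporters $E$. Choose $j\in E$, and let $G_k^0$ be its group. By (P.1), $S=\mathcal N_j(h_{K_0})$ contains $A_k$. Every supporter of $S$ is thus within $h_{K_0}$ of the members of $A_k$, so $E\subset G_k^0$ by (P.1).

If $S\ne G_k^0$, no member of $A_k$ supports $S$. Then $E\subset G_k^0\setminus A_k$, so $|E|<|A_k|$ and

$$|S|\ge|E|+|A_k|>2|E|.$$

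This contradicts the definition of a majority set. The majority sets are therefore exactly the true groups, and the search stops at $K_0$.

(ii) Apply part (i) with $s=q(\tau/N)$, $r=q(\tau/K_0)$ and $\Omega$ the whole sample space. ∎

### Proof of Corollary 3.3

Put $s^2=2v(1+\delta)\log N$ and $r^2=2v(\log K_0+\delta\log N)$. Let $\Omega$ be the intersection of $\cap_i\Omega_i$ with the event

$$s+r\le h_{K_0}\le(1+2\delta)(s+r).$$

Then $P(\Omega)\to1$ by Assumption A.1. Since

$$s+r\le(1+2\sqrt\delta)\sqrt{2v}\big(\sqrt{\log N}+\sqrt{\log K_0}\big),$$

we have $J_{\min}>2(1+\delta)(s+r)$. Theorem 3.2(i) applies and bounds the error probability by $3N^{-\delta+\rho_N}+P(\Omega^c)\to0$. ∎

### Proof of Theorem 3.4

(i) Put $r=q(\tau/K)$, $s=q(\tau/N)$ and $J=2r+2s>0$. We construct one joint law for the errors and a prior on the slopes.

*Cells.* Form $M=\lfloor K/2\rfloor\ge K/3$ cells. Each has two *anchor* units and at least

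$$m=\lfloor(N-K)/M\rfloor\ge N/(4M)$$

*mobile* units, with $N-K$ mobile units in total. If $K$ is odd, the remaining unit is a distant singleton with an independent error.

*Prior.* The cells have origins $3J$ apart. A cell with origin $o$ has a left slope $o+\xi r$ and a right slope $o+\xi r+J$, where $\xi=\pm1$ is a fair sign. One anchor has each slope. Each mobile unit is left or right with probability $1/2$. All these choices are independent. There are exactly $K$ groups, $J_{\min}\ge J$, and the partition determines the side of every mobile unit.

*Errors.* For $a\in\{r,s\}$, let $\nu_a=\int_{|x|>a}f$, so that $\nu_r=\tau/K$ and $\nu_s=\tau/N$. Define the density $f_a(z)=f(a+|z|)/\nu_a$. Since $|x|\le a+|x\mp a|$, we have $\nu_af_a(x\mp a)\le f(x)$. Hence

$$\bar f_a(x)=\tfrac12\{f_a(x-a)+f_a(x+a)\}\le f(x)/\nu_a .$$

The errors are independent across cells and independent of the slopes. A cell is *active* with probability $\theta=\tau/(8M)$. In an active cell, draw a fair sign $\chi$ and a uniformly chosen mobile unit $j$, and set

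$$e_j=\chi s+z_j,\qquad e_l=-\chi r+z_l\quad\text{for the other units }l\text{ of the cell}.$$

Here the $z$'s are independent, $z_j$ has density $f_s$, and each $z_l$ has density $f_r$.

For any unit, the active case contributes $\theta_1\bar f_r+\theta_2\bar f_s$ to the density of its error, where $\theta_1+\theta_2=\theta$ and

$$\theta_1\le\theta\le\frac{\tau}{2K}=\frac{\nu_r}2,\qquad \theta_2\le\frac\theta m\le\frac{\tau}{2N}=\frac{\nu_s}2 .$$

This contribution is at most $f$. In an inactive cell, draw the errors independently from the densities $(f-\theta_1\bar f_r-\theta_2\bar f_s)/(1-\theta)$. Every $e_i$ then has density exactly $f$.

*Bayes error.* For one cell, consider the events

$$E_+=\{\text{active},\ \xi=\chi=1,\ j\text{ is left}\},\qquad E_-=\{\text{active},\ \xi=\chi=-1,\ j\text{ is right}\}.$$

Each has probability $\theta/8$. On either event, and because $J=2r+2s$,

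$$b_j=o+r+s+z_j,\qquad b_l=o+J\cdot\mathbf 1(l\text{ is right})+z_l\quad(l\ne j).$$

The joint law of $j$, the sides of the other units and the data is therefore the same given $E_+$ as given $E_-$. The side of $j$ differs. Any rule thus errs in this cell with probability at least $\theta/8$.

The cells are independent, so the posterior factorizes. The best probability of being correct in all cells is at most $(1-\theta/8)^M\le e^{-\tau/64}$. The minimax error is at least the Bayes error, which proves (i).

(ii) For $\tau\le1$ we have $1-e^{-\tau/64}\ge\tau/65$. The upper bound is trivial if $\tau\ge1/3$. Otherwise take $\tau'\in(\tau,1)$. Since $q$ is strictly decreasing and $K_0\le K$, condition (3.2) holds at $\tau'$. Apply Theorem 3.2(ii) and let $\tau'\downarrow\tau$. ∎

### Proof of Corollary 3.5

For $\vartheta>8$, use Corollary 3.3, whose error bound is uniform over the class.

Let $\vartheta<8$ and put $K'=\min(K,\lfloor N/2\rfloor)$. Passing to a subsequence, assume $\log K/\log N\to\gamma$. If $\gamma=0$, Theorem 4.2(i) with $K'$ groups gives the result. Its proof does not use this corollary.

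If $\gamma>0$, use the construction in Theorem 3.4(i) with $K'$ groups and $\tau=\log N$ in the first coordinate. Give the other coordinates zero slopes and independent $N(0,v)$ errors. The Gaussian quantile satisfies $q(\nu)\sim\sqrt{2v\log(1/\nu)}$ as $\nu\to0$, so

$$\Psi(\tau)^2\sim8v\big(\sqrt{\log N}+\sqrt{\log K}\big)^2 .$$

These models belong to the class for large $N$, and the minimax error is at least $1-N^{-1/64}$. ∎

### Proof of Corollary 3.6

The first statements hold by definition. With our weights, (2.2) separates across groups. Within a group $G$ we have $\sum_{i\in G}g_i=0$. For $i,j\in G$, put $\psi_{ij}=N(g_j-g_i)/(\lambda|G|)$. Then

$$\psi_{ij}=-\psi_{ji},\qquad\|\psi_{ij}\|\le1,\qquad g_i+\frac\lambda N\sum_{j\in G}\psi_{ij}=0.$$

These are the subgradient conditions at the oracle estimator. Strict convexity gives uniqueness. ∎

### Proof of Theorem 4.1

We first give a deterministic lemma for each step.

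**Lemma 1** *Suppose $J_{\min}>(2+6\delta)s$ and $\|e_i\|\le s$ for all $i$. Suppose also that, in every group of size at least $L$, more than half of the members have $\|e_i\|\le\delta s$. Then Step 1 declares only true groups, and every group left in $U$ has fewer than $2L$ members.*

*Proof.* Call a unit accurate if $\|e_i\|\le\delta s$. Assume inductively that $U$ is a union of true groups. Estimates from different groups are more than $6\delta s$ apart, so each count involves only one group.

Suppose the selected unit $i\in G_k^0$ has count at least $L$. Then $N_k\ge L$. An accurate member of $G_k^0$ has count above $N_k/2$, so $i$ does too. The units counted for $i$ therefore include an accurate one, which gives $\|b_i-\alpha_k^0\|\le3\delta s$. Members of $G_k^0$ are within $(1+3\delta)s$ of $b_i$, and all other units are farther away. Exactly $G_k^0$ is removed.

A remaining group of size at least $2L$ would have an accurate member with count above $L$, so the step could not have stopped. ∎

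**Lemma 2** *Measure vectors in units of $r$. Let $U$ be a union of true groups, each with fewer than $2L$ members. Suppose that:*

*(a) any two groups in $U$ with total size $n$ have slopes at distance at least $2c_n+4\delta$;*

*(b) $\sum_{l\in S}\|e_l\|^2<1$ whenever $S\subset U$, $|S|\le4L$, and there is an $i\in U$ with $\|\beta_l^0-\beta_i^0\|\le8$ for all $l\in S$.*

*Then two units of $U$ are linked if and only if they belong to the same group.*

*Proof.* By (b), $\|e_l\|<1$ for every $l\in U$.

*Different groups.* Let $i\in G$ and $j\in G'\ne G$, with $\|b_i-b_j\|\le2$. Then $\|\beta_i^0-\beta_j^0\|\le4$. Choose lattice points $a$ and $a'$ within $\delta$ of $\beta_i^0$ and $\beta_j^0$.

For $l\in G$ we have $\|b_l-a\|\le\delta+\|e_l\|$. For $l\in U\setminus G$ we have $\|b_l-a\|\ge2+3\delta-\|e_l\|$. The same bounds hold for $G'$ and $a'$. Hence $B(a)=G$, $B(a')=G'$, and $m_l\le\|e_l\|$ for all $l\in U$.

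If $m_l>0$, then $d_l<2+\delta$, and so $\|\beta_l^0-\beta_i^0\|\le7+2\delta\le8$. By (a) and (b), $(a,a')$ is a split. Thus $i$ and $j$ are not linked.

*Same group.* Let $i,j\in G$, so that $\|b_i-b_j\|\le2$. Suppose, for a contradiction, that a split has $i\in D=B(a)$ and $j\in D'=B(a')$. The sets $D$ and $D'$ are disjoint because $\|a-a'\|>2+2\delta$. Put $n=|D|+|D'|$ and $z_l=m_l+\|e_l\|$.

Every group that meets $D\cup D'$ has its slope within $4+2\delta\le8$ of $\beta_i^0$. By (b), condition 3 for a split, and Minkowski's inequality,

$$\sum_{l\in S}z_l^2<4\quad\text{for every set }S\text{ of at most }4L\text{ units from these groups}. \tag{P.2}$$

By the definition of $m_l$, we have $\|\beta_l^0-a\|\le z_l+\delta$ for $l\in D$, and $\|\beta_l^0-a'\|\le z_l+\delta$ for $l\in D'$. For $l\notin D\cup D'$, the slope $\beta_l^0$ is at least $2+\delta-z_l$ from both $a$ and $a'$. The triangle inequality now gives three kinds of *conflict* between units $l$ and $l'$:

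- **(C1)** If $l\in D$ and $l'\in D'$ are in the same group, then $z_l+z_{l'}\ge2c_n$.
- **(C2)** If $l$ and $l'$ are both in $D$ or both in $D'$, and lie in different groups of total size $n'$, then $z_l+z_{l'}\ge2c_{n'}$.
- **(C3)** If $l\in D\cup D'$ and $l'\notin D\cup D'$ are in the same group, then $z_l+z_{l'}\ge2$.

Every conflict gives $z_l^2+z_{l'}^2\ge2$. By (P.2), there cannot be two disjoint conflicting pairs. Note that $\{i,j\}$ is a conflicting pair.

We claim that, possibly after exchanging $(i,a)$ with $(j,a')$,

$$z_l+z_j\ge2c_n\quad\text{for all }l\in(D\cup D')\setminus\{j\}. \tag{P.3}$$

If $n=2$, this is (C1). Let $n>2$. The units of $D\cup D'$ other than $i$ and $j$ fall into two sets,

$$I=(D\setminus G)\cup\big((D'\cap G)\setminus\{j\}\big),\qquad I'=(D'\setminus G)\cup\big((D\cap G)\setminus\{i\}\big).$$

Members of $I$ conflict with $i$, and members of $I'$ conflict with $j$. Members of $O=G\setminus(D\cup D')$ conflict with both. By symmetry we may assume that $I'$ is nonempty. Then $I$ and $O$ are empty, since otherwise there would be two disjoint conflicts.

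It follows that $G=D\cup\{j\}$, and that $Y=D'\setminus\{j\}$ is disjoint from $G$. By (C1), (P.3) holds for $l\in D$.

Suppose $Y$ is nonempty. Pick $y\in Y$ and let $G'$ be its group. A unit of $Y\setminus G'$ would conflict with $y$ by (C2), and a unit of $G'\setminus Y$ would conflict with $y$ by (C3). Either pair would be disjoint from $\{i,j\}$. Hence $Y=G'$ and $|G|+|G'|=n$. Now (C2) gives (P.3) for $l\in Y$, which proves the claim.

Average (P.3) over $l$, and apply the Cauchy–Schwarz inequality and (P.2):

$$2c_n\le z_j+\frac1{n-1}\sum_{l\in(D\cup D')\setminus\{j\}}z_l\le c_n\Big(\sum_{l\in D\cup D'}z_l^2\Big)^{1/2}<2c_n .$$

This is a contradiction, so $i$ and $j$ are linked. ∎

It remains to verify the hypotheses of the two lemmas. Put

$$s_0^2=2v\log N,\qquad\gamma=\max\{1/2,\ \log K_0/\log N\},\qquad r_0^2=\gamma s_0^2 .$$

Since $c_n^2\le2$, Assumption B.2 gives

$$\|\alpha_k^0-\alpha_l^0\|^2\ge4(1+\epsilon)\max\{s_0^2,\ c_{N_k+N_l}^2r_0^2\}. \tag{P.4}$$

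The variables $\xi_i=\mathbf 1_{\Omega_i}\|e_i\|^2/s_0^2$ are independent, and $P(\xi_i>x)\le N^{-x+\rho_N}$ for $x\in[0,2]$. We work on $\cap_i\Omega_i$. Each statement below holds with probability approaching one.

*Step 1.* By Assumption A.1(ii), $(1+\delta)s_0^2\le s^2\le(1+3\delta)s_0^2$. Then (P.4) and $(1+3\delta)^3<1+\epsilon$ give $J_{\min}>(2+6\delta)s$. A union bound gives $\max_i\xi_i\le1+\delta$.

For a group with $N_k\ge L$, the probability that at least half of its members have $\xi_i>\delta^2$ is at most $(4N^{-\delta^2+\rho_N})^{N_k/2}$, which is at most $N^{-3/2+o(1)}$. There are at most $N$ groups, so Lemma 1 applies.

*Step 2.* Lemma 1 gives $K_0\le K_1+|U|\le2LK_0$. Hence $(1+\delta)r_0^2\le r^2\le(1+3\delta)r_0^2$. Together with (P.4), this gives condition (a) of Lemma 2. It also gives $8r\le10s_0$.

For each $k$, let $V_k$ be the set of units whose group has fewer than $2L$ members and a slope within $10s_0$ of $\alpha_k^0$. This set is nonrandom. The slopes are at least $2s_0$ apart, so a volume comparison gives $|V_k|\le2L\cdot11^p=N^{o(1)}$. Thus $V_k$ has $N^{o(1)}$ subsets $S$ of size at most $4L$.

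Integrating the tail bound yields $\mathbb E\,N^{\min(\xi_i,2)}\le1+2N^{\rho_N}\log N=N^{o(1)}$. Since $(1+\delta)\gamma\le2$, independence and Markov's inequality give

$$P\Big(\sum_{l\in S}\xi_l\ge(1+\delta)\gamma\Big)\le N^{-(1+\delta)\gamma+o(1)}$$

for each such $S$. Summing over $S$ and over the $K_0\le N^\gamma$ values of $k$ gives $N^{-\delta/2+o(1)}\to0$. Condition (b) of Lemma 2 therefore holds, and $\widetilde{\mathcal G}=\mathcal G^0$. ∎

### Proof of Theorem 4.2

Both constructions use an even number $M\to\infty$ of disjoint cells of units. Each cell is in state $0$ or state $1$, and the partition determines the states. The stacked slope vectors of a cell in its two states are at squared distance $v\Delta^2$, where

$$\Delta^2=8(1-\epsilon+o(1))\log M .$$

Take the prior that is uniform over assignments with exactly $M/2$ cells in state $1$. Given the states, the log-likelihood ratios of state $1$ to state $0$ are independent across cells. They are $N(\Delta^2/2,\Delta^2)$ in state $1$ and $N(-\Delta^2/2,\Delta^2)$ in state $0$.

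The Bayes rule assigns state $1$ to the $M/2$ largest ratios. It fails if some cell in state $0$ has a positive ratio and some cell in state $1$ has a negative one. With $\Phi$ the standard normal distribution function, a ratio has the wrong sign with probability $\Phi(-\Delta/2)=M^{-1+\epsilon+o(1)}$. The Bayes probability of success is therefore at most

$$2\{1-\Phi(-\Delta/2)\}^{M/2}\to0 .$$

It remains to specify the cells. All slopes lie on the first coordinate axis.

(i) Place two slopes at squared distance $8(1-\epsilon)v\log N$, and place the other $K-2$ far away. Fix one unit in each group. Let $M$ be the largest even integer not exceeding $N-K$. Each cell is a single unit, whose state says which of the first two groups it joins. Fix any leftover unit in the first group.

(ii) Let $J^2=8(1-\epsilon)v\frac n{n-1}\log K$ and $M=2\lfloor K/(2n)\rfloor$. Each cell has $n$ units, and the cells are far apart. In state $0$, all $n$ units have the slope at the origin of the cell. In state $1$, a designated unit is displaced by $J(n-1)/n$ and the others by $-J/n$. State $1$ has two groups at distance $J$ with total size $n$. The squared distance between the states is $J^2(n-1)/n$, as required.

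The cells contain $3M/2<K$ groups and $nM\le K$ units. At least $K$ units remain, and we fix them in $K-3M/2$ distant groups. ∎

### Proof of Corollary 4.3

For $\vartheta>8$, Assumption B.2 holds because $c_n^2\le2$ and $K_0\le K$. The bounds in the proof of Theorem 4.1 are uniform over the class.

For $\vartheta<8$, put $K'=\min(K,\lfloor N/2\rfloor)$ and argue along subsequences. Use Theorem 4.2(i) with $K'$ groups when $K^2\le N$. Otherwise use Theorem 4.2(ii) with $n=2$ and large $H_N$, noting that $\log K'\sim\log K$. ∎

### Proof of Proposition 4.4

Fix $A\ge2$ with $A^\kappa\ge\kappa4^{\kappa+2}$. Give units $1$ and $2$ the slope $-AJ$, unit $3$ the slope $J$, and all others the slope $0$. With probability approaching one, $\max_i|e_i|\le J/8$. In the benchmark, $\ell_i(\beta)=(\beta-b_i)^2$ up to a constant.

Suppose the PAGFL solution $\hat\beta$ has the true partition for some $\lambda$. Clipping to $[\min_ib_i,\max_ib_i]$ does not increase the objective, so every $\hat\beta_i$ lies in this interval. Its length is at most $2AJ$. The first-order condition for unit $3$ gives

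$$4AJ\ge\frac\lambda N\Big(\sum_{j\ge4}w_{3j}-w_{13}-w_{23}\Big)\ge\frac\lambda N\big\{(N-3)(2J)^{-\kappa}-2J^{-\kappa}\big\}.$$

Hence $\lambda\le2^{\kappa+3}AJ^{\kappa+1}$ for large $N$.

Subtracting the first-order conditions for units $1$ and $2$ gives

$$2|b_1-b_2|\le\frac\lambda N\Big(2w_{12}+\sum_{j\ge3}|w_{1j}-w_{2j}|\Big).$$

By the mean value theorem, $|w_{1j}-w_{2j}|\le\kappa(AJ/2)^{-\kappa-1}|b_1-b_2|$. The sum therefore contributes at most $\kappa4^{\kappa+2}A^{-\kappa}|b_1-b_2|\le|b_1-b_2|$ to the right side. It follows that

$$|b_1-b_2|^{\kappa+1}\le2\lambda/N\le2^{\kappa+4}AJ^{\kappa+1}/N=o(v^{(\kappa+1)/2}).$$

This bound does not involve $\lambda$. Since $b_1-b_2\sim N(0,2v)$, it holds with probability tending to zero. ∎
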